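# On Myopic Sensing of Identical Negatively Correlated Channels: Exact Optimality Condition, Threshold, and Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each slot a user senses, without error, one of $N$ independent and statistically identical Gilbert–Elliot channels, and earns one unit if that channel is good. The myopic policy is known to be optimal when $p_{11}\ge p_{01}$ or $N\le3$, and it can fail otherwise. For every $N$, every finite horizon and every $p_{11}<p_{01}$, we give a necessary and sufficient condition for it to maximize the undiscounted reward from every belief in every slot. The condition compares just two initial states of a finite Markov reward process. We deduce that the policy is optimal for all $N$, all horizons and all channels with $p_{01}-p_{11}=\delta$ if and only if $\delta\le\delta^*$, where $0.68\le\delta^*<0.69$. In the wider range $p_{01}-p_{11}\le3/4$, we show for every $N$ that it is optimal from the stationary belief and attains the maximum throughput from every belief.

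## I. Introduction

### A. Multi-Channel Opportunistic Access

A radio that can sense only one channel at a time faces a restless bandit problem: each choice determines both the present reward and the information available later. The myopic policy always senses the channel most likely to be good.

Zhao, Krishnamachari and Liu [1] showed that this policy is a round-robin procedure on identical two-state Markov channels, and proved it optimal for $N=2$. For negatively correlated channels ($p_{11}<p_{01}$), they asked for necessary or sufficient conditions for optimality, possibly in the form of a bound on $p_{01}-p_{11}$. We give a condition that is both necessary and sufficient, and we find the best bound of that form.

### B. Contribution

*1) An exact condition.* Optimality is a requirement on a continuum of belief vectors and on all actions. Theorem 1 reduces it to one inequality for each horizon length. If the myopic policy can be improved anywhere, it can be improved at a belief $(1,x,\dots,x)$ with $x$ close to $1$.

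*2) The correlation threshold.* Theorem 2 identifies the largest gap $\delta^*=0.68\ldots$ that guarantees optimality for every number of channels and every horizon. Optimality fails at every larger gap when $p_{11}=0$, for some number of channels and some horizon.

*3) Throughput.* The beliefs at which the policy first fails cannot be reached from the stationary belief. Theorem 3 uses this to prove optimality from that belief, and throughput optimality from any belief, for all $N$ when $p_{01}-p_{11}\le3/4$.

### C. Related Work

The closest work is that of Ahmad, Liu, Javidi, Zhao and Krishnamachari [3], which builds on [2]. They proved optimality for all $N$ when $p_{11}\ge p_{01}$. For $p_{11}<p_{01}$ they proved it when $N\le3$ or the discount factor is at most $1/2$, and gave a counterexample with $N=4$. Liu and Zhao [4] showed that the policy earns at least half the optimum under negative correlation.

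Liu, Liu and Ahmad [5] allow several channels to be sensed. Their finite-horizon condition reduces in our model to a discount factor of at most $1/2$. They also state an infinite-horizon condition, which we do not use.¹ Sufficient conditions for non-identical and multi-state channels appear in [6], [7], and [8] is a recent survey.

The list structure and the transmission periods used below come from [1]. The multi-affine list value and the exchange of adjacent channels come from [3]. The geometric decay of an unobserved channel's influence is used in [6]. Our new ingredients are an exact renewal identity for the value of an exchange and the comparison arguments that locate its worst case.

¹ Read literally, the infinite-horizon entry for $p_{11}<p_{01}$ in Table I of the arXiv version of [5] imposes no restriction when one channel is sensed. That reading cannot hold. For $p_{01}=1$, $p_{11}=0$ and discount factor $\beta$, the list policy of Sec. III loses $\beta+\beta^3$ from $(1,0,1,1)$ and loses $1$ from $(0,1,1,1)$. So for $\beta=0.9$ the myopic action is suboptimal at $(1,x,x,x)$ with $x<1$ close to $1$.

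## II. Problem Formulation

The $N$ channels are independent Markov chains on $\{0,1\}$ (bad, good) with common transition probabilities $p_{ij}$. In each of $T$ slots the user senses one channel and receives its state as reward. The belief vector $\Omega\in[0,1]^N$ lists the conditional probabilities that the channels are good.

Throughout, we write
$$a=p_{01},\qquad b=p_{11},\qquad \delta=a-b>0,\qquad v=1-a=1-\delta-b .$$
The belief of a sensed channel becomes $b$ if the channel was good and $a$ if it was bad. Any other belief $x$ becomes $\tau(x)=a-\delta x$. The stationary belief has all entries equal to the fixed point of $\tau$. We have
$$1-\tau^k(1)=(1-b)f_k,\qquad f_k=\frac{1-(-\delta)^k}{1+\delta},\qquad f_{k+1}=1-\delta f_k. \tag{1}$$
Thus $f_1=1$, $f_2=1-\delta$ and $f_3=1-\delta+\delta^2$. For $\delta<1$, the even-indexed $f_k$ increase to $f_\infty=1/(1+\delta)$ and the odd-indexed ones decrease to it.

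## III. Optimal Policy vs. Myopic Policy

### A. Value Functions

Let $V_t(\Omega)$ and $\hat V_t(\Omega)$ be the expected rewards in slots $t,\dots,T$ under an optimal policy and under the myopic policy. As in [1], the myopic policy is *optimal over horizon $T$* if $\hat V_t(\Omega)=V_t(\Omega)$ for all $t\le T$ and all $\Omega$.

### B. Myopic Policy

Given a list of beliefs $x=(x_1,\dots,x_m)$, the *list policy* senses the first channel. After a good or a bad observation, respectively, it passes to
$$\mathcal T_1x=(\tau x_m,\dots,\tau x_2,b),\qquad \mathcal T_0x=(a,\tau x_m,\dots,\tau x_2).$$
Its expected reward in $n$ slots on $N$ channels satisfies $W_0=0$ and
$$W_n(x)=x_1+x_1W_{n-1}(\mathcal T_1x)+(1-x_1)W_{n-1}(\mathcal T_0x). \tag{2}$$
In particular, $W_n$ is affine in each entry.

Call a list *sorted* if it is nonincreasing. If $(x_2,\dots,x_N)$ is sorted, so are $\mathcal T_0x$ and $\mathcal T_1x$. In that case $W_n(x)$ is the reward for sensing the first channel and acting myopically afterwards.

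Put $M=N-1$. For $x\in[0,1]^M$ and $1\le j\le M$, define
$$D_n^j(x)=W_n(x_1,\dots,x_{j-1},1,0,x_{j+1},\dots,x_M)-W_n(x_1,\dots,x_{j-1},0,1,x_{j+1},\dots,x_M).$$
Replacing the pairs $(1,0)$ and $(0,1)$ by $(y,z)$ and $(z,y)$ multiplies this difference by $y-z$.

Let $\omega$ be a sorted belief vector, and let $\omega^{-i}$ be $\omega$ without its $i$th entry. Moving $\omega_i$ to the front one place at a time shows that the *gain* from sensing channel $i$ is
$$W_n(\omega_i,\omega^{-i})-W_n(\omega)=-\sum_{j<i}(\omega_j-\omega_i)D_n^j(\omega^{-i}). \tag{3}$$
By telescoping, the expected reward of any policy minus that of the myopic policy equals the expected sum of the gains of its actions.

## IV. Structure of an Exchange

### A. A Renewal Identity

The quantity $D_n^1(x)$ depends only on $r=(x_2,\dots,x_M)$. Denote it by $\Phi_n(r)$, index the entries of $r$ by $2,\dots,M$, and set $\Phi_n=0$ for $n\le0$.

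Run the list policy on $M$ channels from $x$, starting at time $0$. Let $\sigma_j$ be the first time channel $j$ is sensed, and let $R_j$ be the list at that time without its first entry. Terms with $\sigma_j=\infty$ are zero.

**Lemma 1.** *For $n\ge1$,*
$$D_n^j(x)=\mathbb E_x\big[\delta^{\sigma_j}\Phi_{n-\sigma_j}(R_j)\big], \tag{4}$$
*and $\Phi_n(r)=1-K_n(r)$, where*
$$K_n(r)=\sum_{j=2}^M r_j\,\mathbb E_{(1,r)}\big[\delta^{\sigma_j}\Phi_{n-\sigma_j}(R_j)\big]. \tag{5}$$

*Proof.* See Appendix A. ∎

### B. Transmission Periods

Assume $N\ge4$ for the rest of this section. A *transmission period* (TP) is a maximal stay on one channel, so it ends with its only good observation. The maps $\mathcal T_0,\mathcal T_1$ and (1) give three facts.

- **(P1)** When a TP starts at a time $t\ge1$, the list ends with the channel just left, whose belief is $b$. Hence $R_j$ ends in $b$ for $j\ge2$.
- **(P2)** If such a TP has odd length $\ell$, the run returns to the channel of the preceding TP. That channel is then bad with probability $(1-b)f_{\ell+1}$.
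- **(P3)** A TP starting at a time $t\ge3$ has a bad first slot with probability at most $(1-b)f_3$.

In the run from $(1,r)$ we have $\sigma_M=1$. By (P2), a channel $1<j<M$ can first be sensed only right after a TP of even length, so $\sigma_j\ge3$. We write $\sum'$ for sums over $1<j<M$.

The *yield* of a TP starting at time $t$ is the conditional expectation of $\sum_{j:\sigma_j>t}\delta^{\sigma_j-t}$ given the past. Conditional laws are always defined by continuing the run from the current list, even after a history of probability zero.

**Lemma 2.** *Let $\delta\le\bar\delta$, where $(\bar\delta,B)$ is one of*
$$(0.66,\,0.30),\quad(0.69,\,0.35),\quad(0.75,\,0.49),\quad(0.77,\,0.55).$$
*Put $X=(1+\delta^2)B$ and $A=\delta^2(1+X)$. In the run from $(1,r)$, consider a TP starting at $t\ge1$ whose first slot is bad with probability $(1-b)f$. Its yield is at most $(\delta+f)B$. Given also its length $\ell$, the yield is at most*
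$$\delta B\ \ (\ell=1),\qquad \delta^\ell(1+X)\ \ (\ell\text{ even}),\qquad \delta^\ell X\ \ (\ell\ge3\text{ odd}).$$
*In particular, it is at most $A$ given a bad first slot.*

*Proof.* See Appendix B. ∎

Applying the lemma at time $1$ gives
$$C(r):={\sum}'\,\mathbb E_{(1,r)}\delta^{\sigma_j}\le\delta B\Big(\delta+\frac{1-\tau(r_M)}{1-b}\Big). \tag{6}$$
So $C(r)\le\delta(1+\delta)B$ always, and $C(r)\le\delta B$ when $r_M\le b$.

**Lemma 3.** *Under the hypotheses of Lemma 2, for $n\ge1$ and $r_M=b$,*
$$0.399\le 1-b\delta-\delta B\max r\le\Phi_n(r)\le1. \tag{7}$$
*Consequently $D_n^j\ge0$ for $j\ge2$, and for every $r$,*
$$K_n(r)\le\delta r_M+C(r)\max r. \tag{8}$$

*Proof.* Since $b\le1-\delta$, we have $b\delta+\delta B\le\delta(1.55-\delta)<0.601$. By (P1), every list $R_j$ in (5) ends in $b$. Thus (7) follows from (5) and (6) by induction on $n$. The remaining claims follow from (4) and (5). ∎

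## V. Optimality of Myopic Sensing

Let $\mathbf 1$ denote a list of ones, and define
$$g_n=\Phi_n(\mathbf 1)=W_n(1,0,1,\dots,1)-W_n(0,1,1,\dots,1).$$
This is the difference between the $n$-slot rewards from two states of the $2^N$-state Markov reward process in [1, Corollary 1]. It is a polynomial in $p_{01}$ and $p_{11}$, and computing it requires no optimization.

**Theorem 1 (Exact Optimality Condition).** *Let $p_{11}<p_{01}$, $N\ge2$ and $T\ge1$. The myopic policy is optimal over horizon $T$ if and only if*
$$g_n\ge0\qquad\text{for } n=1,\dots,T.$$

*Proof.* See Appendix C. ∎

The condition holds automatically if $N\le3$ or $T\le3$. For $N\ge4$, the proof shows that
$$g_4=1-\delta-\delta^4+p_{11}\delta^2(1-\delta+\delta^2), \tag{9}$$
which gives the optimality region for $T=4$ in closed form.

Let $g^0_{N,n}(\delta)$ be the polynomial $g_n$ for $N$ channels with $(p_{01},p_{11})=(\delta,0)$. Define
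$$\delta^*=\inf\{\delta\in[0.66,0.69]:\ g^0_{N,n}(\delta)=0\text{ for some }N\ge4,\ n\ge2\}.$$

**Theorem 2 (Correlation Threshold).** *We have $0.68\le\delta^*<0.69$, and the following hold.*

1. *If $0<p_{01}-p_{11}\le\delta^*$, the myopic policy is optimal for every $N$ and $T$.*
2. *If $\delta^*<\delta\le1$, there are $N$ and $T$ for which it is not optimal when $(p_{01},p_{11})=(\delta,0)$.*

*Proof.* See Appendix D. ∎

By continuity, for $\delta<1$ the failure in part 2 persists for small $p_{11}>0$ with the same gap.

## VI. Performance of Myopic Sensing

A user can observe only one channel per slot, so few beliefs can be extreme once the initial information has faded. This gives a wider range for long-run performance.

**Theorem 3 (Maximum Throughput).** *Let $0<p_{01}-p_{11}\le3/4$. For every $N$ and $T$:*

1. *$\hat V_1(\Omega)=V_1(\Omega)$ when $\Omega$ is the stationary belief.*
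2. *$V_1(\Omega)-\hat V_1(\Omega)\le1.6$ for every $\Omega$.*

*Hence the myopic policy maximizes the long-run average reward from every initial belief.*

*Proof.* See Appendix E. ∎

In this range, the myopic throughput studied in [1] is therefore the maximum throughput of the system.

## VII. Conclusion and Future Work

Theorem 1, together with the result of [3] for $p_{11}\ge p_{01}$, decides for every $N$, $T$ and transition matrix whether myopic sensing maximizes the undiscounted reward from all beliefs in all slots. Theorem 2 gives the best bound on $p_{01}-p_{11}$ that is uniform in $N$ and $T$.

We have no closed form for $\delta^*$, and we do not claim that $3/4$ is the best constant in Theorem 3. Finding the exact region of throughput optimality is a natural next problem.

## Appendix A: Proof of Lemma 1

For $j=1$, (4) is the definition of $\Phi_n$. For $j\ge2$, apply (2) to both terms of $D_n^j$. The immediate rewards cancel. After the update and the reversal, the pairs $(1,0)$ and $(0,1)$ become $(a,b)$ and $(b,a)$. Hence
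$$D_n^j(x)=\delta\big[x_1D_{n-1}^{M+1-j}(\mathcal T_1x)+(1-x_1)D_{n-1}^{M+2-j}(\mathcal T_0x)\big]. \tag{10}$$
The superscripts on the right are the new positions of channel $j$. Iterating until it reaches the front, or until no slots remain, proves (4).

Let $u=(\tau r_M,\dots,\tau r_2)$. By (2),
$$\Phi_n(r)=1+W_{n-1}(u,a,b)-W_{n-1}(a,u,b).$$
Starting from $(a,u,b)$, move $a$ to the right through $u$. Passing the entry $\tau r_j$ lowers $W_{n-1}$ by
$$(a-\tau r_j)D_{n-1}^{M+1-j}(u,b)=\delta r_jD_{n-1}^{M+1-j}(u,b)=r_jD_n^j(1,r),$$
where the last step is (10). Summing over $j$ gives (5). ∎

## Appendix B: Proof of Lemma 2

Put $c=a\delta^2/(1-\delta^2v^2)$, which is at most $\delta^2/(1+v)$. We first show that
$$c\,[1+X+\delta v(\delta+f_\infty)B]\le\Big(\delta+\frac1{1-b}\Big)B. \tag{11}$$
Since $1-b=\delta+v$, it suffices that $1/B\le J(\delta,v)$, where
$$J(\delta,v)=\frac{1+v}{\delta^2}\Big(\delta+\frac1{\delta+v}\Big)-1-\delta^2-v\Big(\delta^2+\frac\delta{1+\delta}\Big).$$
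For fixed $v\ge0$, $J$ decreases in $\delta$, so we may take $\delta=\bar\delta$. With $\kappa=1/\delta-\delta^2-\delta/(1+\delta)>0$,
$$J=\frac{1+\delta}{\delta^2}-1-\delta^2-\kappa\delta+\kappa(\delta+v)+\frac{1-\delta}{\delta^2(\delta+v)}.$$
The last two terms sum to at least $2\sqrt{\kappa(1-\delta)}/\delta$. At the four values of $\bar\delta$, this gives $J>3.38,\ 2.89,\ 2.07,\ 1.83$. Each number exceeds the corresponding $1/B$, proving (11).

Now count only first visits up to a fixed time, and use backward induction on the start of the TP.

If $\ell=1$, then (P2) bounds the yield by $\delta(\delta+f_2)B=\delta B$. If $\ell\ge2$, then (P3) bounds the yield of the next TP by $(\delta+f_3)B=X$. For odd $\ell$, (P2) improves this to $(\delta+f_\infty)B$ and shows that the next channel is not new. This proves the bounds given $\ell$.

Given a bad first slot, the length is $\ell\ge2$ with probability $av^{\ell-2}$. The sum of $av^{\ell-2}\delta^\ell$ is $c$ over even $\ell$ and $c\delta v$ over odd $\ell$. So the yield given a bad first slot is at most the left side of (11). Averaging over the first slot gives at most
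$$\delta B+(1-b)f\cdot\frac{B}{1-b}=(\delta+f)B .$$
Letting the fixed time tend to infinity completes the proof. ∎

## Appendix C: Proof of Theorem 1

*Necessity.* Suppose $g_n<0$ for some $n\le T$. By (3), sensing the second channel at $(1,x,\dots,x)$ with $n$ slots left has gain $-(1-x)\Phi_n(x,\dots,x)$. This is positive for $x<1$ close to $1$.

*Sufficiency.* If $N\le3$ or $T\le3$, then for $n\le T$ the sum (5) has at most one nonzero term, the one with $\sigma_M=1$. Induction gives $0\le\Phi_n\le1$. By (3) and (4), no gain is positive.

Let $N,T\ge4$. For lists ending in $b$, (5) gives $\Phi_3=1-b\delta(1-b\delta)$. Hence
$$K_4(\mathbf 1)=\delta(1-b\delta+b^2\delta^2)+\delta^3a(1-b),$$
which proves (9). Since $b\le1-\delta$,
$$g_4/\delta^4\le(1-\delta)(\delta^{-4}+\delta^{-2}-\delta^{-1}+1)-1 .$$
The right side decreases on $(0,1]$ and is negative at $0.77$. So $g_4\ge0$ forces $\delta<0.77$, and Lemmas 2 and 3 apply with $B=0.55$. We will use
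$$\delta B\le0.4235,\qquad A\le1.113,\qquad b\delta^2\le4/27<0.149,\qquad \delta^4B<0.194 .$$
By (3) and Lemma 3, it remains to prove that
$$\Phi_n(r)\ge r_M\,g_n\qquad\text{for every sorted } r. \tag{12}$$

**Step 1: a derivative formula.** Write (5) as a finite sum over observation strings. A string determines the times $\sigma_j$ and the order of the channels. For $1<i<M$, the variable $r_i$ enters in three places:

- as the coefficient of the $i$th term;
- through the probability $\tau^{\sigma_i}(r_i)$ of a good observation at time $\sigma_i$;
- as the entry $\tau^{\sigma_j}(r_i)$ of $R_j$, whenever $\sigma_j<\sigma_i$.

Let $G_s$ be the conditional expectation of $\sum_{j:\sigma_j>\sigma_i}r_j\delta^{\sigma_j-\sigma_i}\Phi_{n-\sigma_j}(R_j)$, given the past and the observation $s$ at time $\sigma_i$. Then
$$\partial_iK_n(r)=\mathbb E[\delta^{\sigma_i}\Gamma_i]-\sum_{j=2}^Mr_j\,\mathbb E\big[(-\delta^2)^{\sigma_j}\mathbb 1_{\{\sigma_j<\sigma_i\}}\,\partial_{[i]}K_{n-\sigma_j}(R_j)\big], \tag{13}$$
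where
$$\Gamma_i=\Phi_{n-\sigma_i}(R_i)+(-\delta)^{\sigma_i}(G_1-G_0).$$
Here $\partial_{[i]}$ differentiates in the entry occupied by channel $i$. Terms with $\sigma_j\ge n$ are omitted, and $\Gamma_i=0$ if $\sigma_i\ge n$.

By Lemmas 2 and 3, $0\le G_1\le\delta B$ and $0\le G_0\le A$. If $\sigma_i$ is odd, then $\sigma_i\ge3$ and the second term of $\Gamma_i$ is at least $-\delta^4B>-0.194$. If $\sigma_i$ is even, then $\sigma_i\ge4$ and that term is at least $-\delta^4A>-0.392$. In both cases it is at most $1.113\,\delta^3<0.51$. With (7), this gives
$$0\le\Gamma_i\le1.51 .$$

**Step 2: derivative bounds.** Write $y^-=\max(-y,0)$. We claim that whenever $r_M=b$,
$${\sum_i}'\,|\partial_iK_n(r)|\le1,\qquad {\sum_i}'\,(\partial_iK_n(r))^-\le0.23. \tag{14}$$
We use induction on $n$, starting from $K_1=0$. In (13), each $R_j$ ends in $b$, and the unsensed channels $i$ occupy distinct entries of $R_j$ other than the last. Also $\sum'\mathbb E\delta^{2\sigma_j}\le\delta^3C(r)$. The first sum in (14) is therefore at most
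$$1.51\,\delta B+b\delta^2+\delta^4B<1 .$$
The term $j=M$ of (13) is $+r_M\delta^2\partial_{[i]}K_{n-1}(R_M)$. So for any value of $r_M$,
$${\sum_i}'\,(\partial_iK_n(r))^-\le0.23\,r_M\delta^2+\delta^3C(r). \tag{15}$$
For $r_M=b$ this is at most $0.23\cdot0.149+0.194<0.23$, which closes the induction. For $r_M=1$ it is at most $0.23\,\delta^2+\delta^4(1+\delta)B<0.48$.

**Step 3: interpolation.** Let $r=(r',1-s)$ be sorted, so every entry of $r'$ is at least $1-s$. Integrating (15) along the segment from $(r',1)$ to $\mathbf 1$ gives
$$K_n(r',1)\le1-g_n+0.48\,s .$$
By (6) and (8), $K_n(r',0)\le0.43$. Since $K_n$ is affine in its last entry,
$$K_n(r)\le(1-s)(1-g_n+0.48\,s)+0.43\,s\le1-(1-s)g_n .$$
This is (12). ∎

## Appendix D: Proof of Theorem 2

We may assume $N\ge4$. For $\delta\le0.66$ and any $b$, (8) gives $K_n(\mathbf 1)\le0.66(1+1.66\cdot0.3)<1$, so $g_n>0$.

In Steps 1–4 we take $\delta\in[0.66,0.69]$ and $B=0.35$. Then
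$$\delta B\le0.2415,\quad A\le1.517\,\delta^2\le0.7223,\quad \delta(1-\delta)\le0.2244,\quad \delta(1-\delta^2)\le0.3726 .$$
Since $X\le\delta(1+X)$, the yield of a TP of length at least $3$ is at most $\delta^2A$. A superscript $0$ refers to the channel $(p_{01},p_{11})=(\delta,0)$.

**Step 1: two preliminary facts.** In the run from $(1,r)$ with $b=0$, let $1=t_1<t_2<\cdots$ be the starts of the TPs after time $0$. Let $e_k$ be the conditional probability that slot $t_k$ is bad, and put $Z=\mathbb E^0\sum_k\delta^{t_k}e_k$. We claim that
$$Z\le\delta\ \text{ if } r_M=0,\qquad Z\le\delta(1+\delta)\ \text{ if } r_M=1. \tag{16}$$

It suffices to show that the expected sum from the $k$th TP on, discounted to $t_k$, is at most $e_k+\delta$. Use backward induction as in Appendix B. After a good first slot, the later terms contribute at most $\delta(\delta+f_2)=\delta$. After a bad one, they contribute at most
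$$c\,[1+\delta^2+\delta(1-\delta)(\delta+f_\infty)]\le0.346\cdot1.764<\delta .$$
This proves (16).

The second fact is a cancellation, valid for any $b$, in the run from $(1,\mathbf 1)$. At a time $t=\sigma_j<n$, channel $j$ and all unsensed channels have the same belief $q=\tau^t(1)$. Let $H_s$ be the conditional expectation of the later terms of $K_n(\mathbf 1)$, discounted to $t$, given observation $s$ at time $t$.

In formula (5) for $K_{n-t}(R_j)$, the unsensed channels contribute exactly $qH_1$. Let $Q\ge0$ be the contribution of the channels already sensed. Then $\Phi_{n-t}(R_j)=1-Q-qH_1$, so
$$\Phi_{n-t}(R_j)+qH_1+(1-q)H_0=1-Q+(1-q)H_0 . \tag{17}$$
Taking $t=1$ gives, for $n\ge3$,
$$K_n(\mathbf 1)=\delta-b\delta^2\Phi_{n-2}(\tau b,\dots,\tau b,b)+\mathbb E\Big[\mathbb 1_{\{\text{slot 1 bad}\}}{\sum}'\delta^{\sigma_j}\Phi_{n-\sigma_j}(R_j)\Big]. \tag{18}$$

**Step 2: the worst channel has $b=0$.** We prove $g_n\ge g^0_{N,n}(\delta)$ for $b>0$.

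Let $\psi(x)=b+(1-b)x$, applied entrywise. Then $\tau\circ\psi=\psi\circ\tau^0$ and $\psi(1)=1$. Compare the run from $(1,r)$ in the $0$-system with the run from $(1,\psi r)$ in the given system. Along a common observation string, their lists at each TP start are related by $\psi$. For the rest of this step, $R_j$ denotes the list in the $0$-system.

If a TP of the $0$-system starts with a bad slot with probability $e$, the two laws of its length are
$$P^0(1)=1-e,\qquad P^0(\ell)=e\delta(1-\delta)^{\ell-2}\quad(\ell\ge2),$$
$$P(1)=1-e+be,\qquad P(\ell)=e(\delta+bv)v^{\ell-2}\quad(\ell\ge2).$$
So $P-P^0$ equals $be$ at $\ell=1$ and $bev$ at $\ell=2$. It is nonpositive for $\ell\ge3$ because $v^2\le\delta$, and its total there is $-be(1+v)$.

Let $F=\sum'c_j\delta^{\sigma_j}$, where $c_j\in[0,\bar c]$ depends only on the observations before $\sigma_j$ and vanishes if $\sigma_j\ge n$. Changing the law one TP at a time gives
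$$\mathbb EF-\mathbb E^0F=\mathbb E^0\sum_k\delta^{t_k}\sum_\ell(P-P^0)(\ell)\,U_k(\ell).$$
Here $U_k(\ell)$ is the expected value under $P$ of the terms with $\sigma_j>t_k$, discounted to $t_k$, given the past and the length $\ell$ of the $k$th TP. Lemma 2 then yields
$$-\bar c\,b(2-\delta)\delta^2AZ\ \le\ \mathbb EF-\mathbb E^0F\ \le\ \bar c\,b(\delta B+vA)Z. \tag{19}$$

For $r$ with entries in $[0,\delta]$ and $r_M=0$, put $\Delta_n(r)=\Phi^0_n(r)-\Phi_n(\psi r)$. Every $R_j$ with $j\ge2$ is such a list. We claim that
$$-b^2/2\le\Delta_n(r)\le1.2\,b. \tag{20}$$
For $n\le1$, $\Delta_n=0$. For $n\ge2$, take $c_j=r_j\Phi^0_{n-\sigma_j}(R_j)$ and $\bar c=\delta$. By (5),
$$\Delta_n(r)=b\delta\,\Phi_{n-1}(\psi R_M)+\mathbb E{\sum}'\delta^{\sigma_j}\big[b(1-r_j)\Phi_{n-\sigma_j}(\psi R_j)-r_j\Delta_{n-\sigma_j}(R_j)\big]+\mathbb EF-\mathbb E^0F .$$
Use (6), (7), (16), (19) and the induction hypothesis, together with $b\le0.34$ and $vA\le0.225$. They give
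$$\Delta_n/b\le\delta+\delta B+\delta^2Bb/2+\delta^2(\delta B+vA)<1.2,$$
$$\Delta_n/(b\delta)\ge1-b\delta-2.2\,\delta B-(2-\delta)\delta^3A\ge1-b\delta-0.532-0.311>-b\delta .$$
Since $\delta^2<1/2$, this proves (20).

Now compare (18) in the two systems, taking $c_j=\mathbb 1_{\{\text{slot 1 bad}\}}\Phi^0_{n-\sigma_j}(R_j)$ and $\bar c=1$. Here $U_1(1)=0$ and $\delta^{t_1}e_1=\delta$. So the upper bound in (19) improves to $b[\delta B(Z-\delta)+vAZ]$. By (7),
$$\Phi_{n-2}(\tau b,\dots,\tau b,b)\ge1-b\delta-\delta B\big(\delta+b(1-\delta)\big)\ge0.833-0.77\,b .$$
With (6), (16) and (20), we obtain for $n\ge3$
$$\begin{aligned}\frac{K_n(\mathbf 1)-K^0_n(\mathbf 1)}{b\delta^2}&\le-0.833+0.77\,b+\frac{b(1+\delta)B}{2\delta}+\delta B+1.517\,\delta(1+\delta)(1-\delta-b)\\&\le-0.833+0.77\,b+0.45\,b+0.242+0.566-1.66\,b<0 .\end{aligned}$$
For $n\le2$, $g_n$ does not depend on $b$. Thus $g_n\ge g^0_{N,n}(\delta)$ for all $n$.

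From now on $b=0$ and $v=1-\delta$, and we drop the superscript on $K$, $\Phi$ and $\mathbb E$.

**Step 3: $g^0_{N,n}$ is strictly decreasing on $[0.66,0.69]$ for $n\ge2$.** Consider lists whose entries have the form $\tau^k(1)=1-f_k$, with each $k$ held fixed as $\delta$ varies. For $k\ge1$ such an entry equals $\delta f_{k-1}$.

Expand (5) over the lengths of the TPs completed between times $1$ and $\sigma_j$. Each term is $\delta r_j\,\Phi_{n-\sigma_j}(R_j)$ times one factor $m$ for each such TP. For a TP of length $\ell$ whose first slot is bad with probability $f_k$,
$$m=\delta^2f_{k-1}\quad(\ell=1),\qquad m=\delta^3f_k(\delta v)^{\ell-2}\quad(\ell\ge2). \tag{21}$$
We discard terms that vanish identically.

Write $\dot h=\delta\,dh/d\delta$ and $\epsilon(h)=\dot h/h$. For $k\ge1$,
$$\epsilon(f_k)=-\frac{k(-\delta)^k}{1-(-\delta)^k}-\frac{\delta}{1+\delta}\in[-2.23,\,0.35].$$
Indeed, the first term is smallest at $k=2$, where $\epsilon(f_2)=-\delta/(1-\delta)$, and it never exceeds $0.742$. Also $-1.23\le\epsilon(\delta v)\le0$. Hence
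$$\epsilon(m)\in[-0.23,\,2.35]\quad(\ell=1),\qquad \epsilon(m)\in[-1.23(\ell-2),\,3.35]\quad(\ell\ge2).$$

Let $\Theta=\mathbb E\sum_k\delta^{t_k}$. A TP with a bad first slot also occupies the next slot, so $\Theta+\delta Z\le\delta/(1-\delta)$.

Group the terms of $\dot K_n$ that come from differentiating a factor $m$ by the TP to which that factor belongs, and apply Lemma 2. Since $\sum_{\ell\ge3}(\ell-2)\delta v^{\ell-2}=v/\delta$, the negative ones total at least $-\max r$ times
$$0.23\,\delta B\,\Theta+1.23\,\delta vA\,Z\le0.124+0.2Z .$$
The positive ones total at most $3.35B(\delta\Theta+Z)\max r$. When $r_M=0$, (16) gives
$$\delta\Theta+Z\le\frac{\delta^2}{1-\delta}+\delta(1-\delta^2)\le1.91 .$$

We claim that $-0.6\le\dot K_n(r)\le2.1$ when $r_M=\tau(1)=0$ and all entries have $k\ge1$. In this case $\max r\le\delta$ and $\epsilon(\delta r_j)\in[-0.23,2.35]$. The claim follows by induction from
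$$\dot K_n\le\delta\,[2.35\,\delta B+3.35\cdot1.91\,B+0.6\,\delta B]<2.1,$$
$$-\dot K_n\le\delta\,[0.23\,\delta B+0.124+0.2\,\delta+2.1\,\delta B]<0.6 .$$

Finally take $r=\mathbf 1$. The term $j=M$ equals $\delta$, and it is all of $K_n(\mathbf 1)$ for $n=2,3$. For $n\ge4$, a single TP of length $2$ contributes $\delta^4\Phi_{n-3}(\delta v,\dots,\delta v,0)$. Among the positive contributions to the derivative, keep only those from $\delta$ and from this factor $\delta^4$. Using (7),
$$\begin{aligned}\dot K_n(\mathbf 1)&\ge\delta+4\delta^4(1-\delta^2vB)-0.124-0.2\,\delta(1+\delta)-2.1\,\delta(1+\delta)B\\&\ge0.66+0.717-0.124-0.234-0.858>0 .\end{aligned}$$

**Step 4: $g^0_{N,n}(0.68)>0$.** Let $\delta=0.68$. From the start of a TP, let $L$ be the number of slots until a TP of even length has been completed. Let $\rho$ and $\rho'$ be $\mathbb E\delta^L$ given a bad and a good first slot, respectively. By (P2), they do not depend on the past.

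From $\rho'=\delta(\delta\rho'+v\rho)$ we get $\rho'=\delta\rho/(1+\delta)$. So $\mathbb E\delta^L=\rho(\delta+f)/(1+\delta)$ when the first slot is bad with probability $f$. Separating even lengths, length $3$ and odd lengths at least $5$ gives
$$\rho\le c+\rho\,\frac{\delta^4v(\delta+f_4)+c\,\delta^3v^3(\delta+f_\infty)}{1+\delta}\le0.33007+0.04934\,\rho .$$
Hence $\rho<0.3473$.

By (17), the term of a first visit at time $t$ together with all later terms, discounted to $t$, has conditional expectation at most $1+f_tH_0$. The next first visit occurs at least $L$ slots later. Since $f_t\le f_5<0.6818$ for $t\ge4$, backward induction bounds this expectation for $t\ge4$ by
$$Y=1/(1-f_5\rho)<1.3103 .$$
For $t=3$ it is at most $Y_3=1+f_3\rho Y<1.3561$. A first visit at time $3$ occurs exactly when the TP starting at time $1$ has length $2$. Therefore
$$K_n(\mathbf 1)\le\delta\,[1+\delta^3Y_3+(\rho-\delta^3)Y]<0.9993 .$$

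**Step 5: failure for $\delta\ge0.69$.** For $\delta\ge0.725$, (9) gives $g_4=1-\delta-\delta^4<0$.

For $0.69\le\delta\le0.725$, take $N=6$ and $n=8$. All terms of (5) are nonnegative by Lemma 3. Keep the term $j=M$ and the first visits that follow the TP-length sequences $(2)$, $(4)$, $(2,2)$, $(3,2)$ and $(2,2,2)$.

On lists ending in $0$ we have $\Phi_1=\Phi_2=\Phi_3=1$. Also $\Phi_5(\delta v,\delta v,\delta v,0)=1-\delta^5v^2(1+\delta^2)$, because only the sequences $(2)$ and $(1,2)$ contribute to it. By (21),
$$K_8(\mathbf 1)\ge\delta+\big[\delta^4-\delta^9v^2(1+\delta^2)\big]+\delta^6v^2+\delta^7f_3+\delta^8vf_4+\delta^{10}f_3f_5 .$$
The right side exceeds $1.0009$ at $\delta=0.69$.

Each summand increases on $[0.69,0.725]$. For the products, this follows from $\epsilon(v),\epsilon(f_k)\ge-\delta/(1-\delta)>-2.64$. For the bracket, it follows from $4\delta^4>11\,\delta^9v^2(1+\delta^2)$. Thus $g^0_{6,8}<0$ on this interval.

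**Conclusion.** By Steps 3 and 4, no $g^0_{N,n}$ vanishes on $[0.66,0.68]$. By Step 5, $g^0_{6,8}$ has a zero in $(0.68,0.69)$. So $0.68\le\delta^*<0.69$.

If $0.66\le\delta\le\delta^*$, then every $g^0_{N,n}(\delta)\ge0$, and Step 2 gives $g_n\ge0$ for every $b$. If $\delta>\delta^*$, then some $g^0_{N,n}(\delta)<0$, by Step 3 for $\delta\le0.69$ and by Step 5 otherwise. Theorem 1 gives both assertions. ∎

## Appendix E: Proof of Theorem 3

By Theorems 1 and 2, we may assume $N\ge4$ and $0.66\le\delta\le0.75$. Take $B=0.49$.

The intervals $I_k=\tau^k([0,1])$ are nested and contain the stationary belief. A channel last sensed at least $k$ slots ago has its belief in $I_k$. A channel never sensed has its belief in $I_4$ from slot $5$ on, and in every slot under a stationary start.

Fix any policy, and consider a slot that is at least the fifth or follows a stationary start. For $k\le4$, at most $k-1$ beliefs lie outside $I_k$. Since $1-b\ge\delta$, (1) shows that the sorted belief vector satisfies
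$$\omega_2\le\tau^2(1)\le f_3\le13/16,\qquad \omega_4\le\tau^4(1)\le f_5<0.708 .$$

Consider the gain (3) of an action $i\ge2$. By Lemma 3, $D_n^j\ge0$ for $j\ge2$. The remaining coefficient is $1-K_n(r)$, where $r$ is $\omega$ without entries $1$ and $i$. In particular, $\max r\le13/16$.

If $N=4$, then $C(r)\le\delta^3$, and (8) gives
$$K_n(r)\le\tfrac{13}{16}(\delta+\delta^3)<1 .$$
If $N\ge5$, then $r_M\le\omega_4\le\tau^4(1)$. Now (6) and (8) give
$$K_n(r)\le\delta f_5+\tfrac{13}{16}\,\delta B(\delta+f_5)\le0.531+0.436<1 .$$
So no action has positive gain in such a slot. This proves part 1.

From an arbitrary initial belief, only the first four slots can have positive gain. In those slots $K_n(r)\le\delta(1+(1+\delta)B)<1.4$, so each gain is at most $0.4$. Summing the gains proves part 2, and dividing by $T$ gives the statement on average reward. ∎

## References

[1] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, 2008. arXiv:0712.0035.

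[2] T. Javidi, B. Krishnamachari, Q. Zhao, and M. Liu, "Optimality of myopic sensing in multi-channel opportunistic access," *Proc. IEEE ICC*, 2008.

[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, 2009. arXiv:0811.0637.

[4] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle's index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, 2010. arXiv:0810.4658.

[5] Y. Liu, M. Liu, and S. H. A. Ahmad, "Sufficient conditions on the optimality of myopic sensing in opportunistic channel access: a unifying framework," arXiv:1309.3692.

[6] K. Wang, L. Chen, Q. Liu, and K. Al Agha, "On optimality of myopic policy for restless multi-armed bandit problem with non i.i.d. arms and imperfect detection," arXiv:1205.5375.

[7] K. Wang, "Optimality of myopic policy for restless multiarmed bandit with imperfect observation," arXiv:1602.00195.

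[8] J. Niño-Mora, "Markovian restless bandits and index policies: a review," arXiv:2601.13045.
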